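\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\xormaj}{XOR-MAJ}
\DeclareMathOperator{\dist}{dist}

\title{A Short Route from Local Pseudorandom Generators\\ to Hardness of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Vardi showed that local pseudorandom generators with polynomial stretch rule out efficient learning of DNF formulas, depth-$3$ circuits, intersections of halfspaces, shallow ReLU networks and finite automata, even on fixed product distributions. We give a short, self-contained proof of all their theorems under the same assumptions.

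The proof keeps only those outputs of the generator whose $j$-th input bit lies in the $j$-th part of the seed. This leaves a predicate applied to independent table lookups, which each class can compute directly. Several statements become stronger as a result. For example, hardness on the Gaussian distribution holds for networks with two hidden layers and a linear output.
\end{abstract}

\section{Introduction}

Lower bounds for improper learning are scarce, especially when the input distribution is fixed in advance. \citet{DV21} obtained a large family of such bounds from one assumption: that the generator of \citet{Gol00} attains every polynomial stretch with some constant locality $k$. Each output bit of this generator is a predicate of $k$ seed bits. Their positions form a hyperedge, which serves as an example, and the output bit serves as its label.

The proofs of Daniely and Vardi analyze six distinguishers. Their distribution-specific targets also have to test whether the input describes a hyperedge, and in particular whether its $k$ members are distinct. Later work builds on these constructions \citep{DSV23,ARSV25,JMSTV26}, and we know of no shorter treatment.

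We remove distinctness at the outset. We split the seed into $k$ parts and discard a hyperedge unless its $j$-th member lies in the $j$-th part for every $j$. This loses only a constant factor in the number of examples, and the members of a remaining hyperedge are independent. Passing to a $k$-partite subhypergraph is an old device (cf.\ \citealp{EK68}). Our observation is that it makes the long constructions unnecessary, as we now describe class by class.

\paragraph{DNFs and Boolean circuits.}
\citet{DS16} proved hardness for DNFs with $\omega(\log d)$ terms in dimension $d$ from an assumption on random $K$-SAT, and Daniely and Vardi reached $\omega(1)$ terms. Distribution-free hardness of DNFs is now also known from sparse LPN \citep{ABCM25} and from subexponential LWE \citep{Var26}. We keep the distribution-free formula of Daniely and Vardi, and their idea of planting an example in a Bernoulli vector that happens to be well formed. We also keep the use of binary indices for depth-$3$ circuits, which goes back to \citet{AR16}. The saving here is that the collision tests and their probability estimates disappear, and one distinguisher replaces three.

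\paragraph{Intersections of halfspaces.}
Lattice-based lower bounds are due to \citet{KS06} and \citet{Tie24}. Daniely and Vardi need $d^\epsilon$ halfspaces for hardness on a product distribution, whereas our target is an intersection of $O_k(1)$ halfspaces by definition. For a constant number of halfspaces we use their lift to quadratic monomials, after writing the predicate as a function of one linear form.

\paragraph{Neural networks.}
For Gaussian inputs, Daniely and Vardi combine three subnetworks under an output ReLU and verify the result in five lemmas. \citet{CGKM22} removed the output ReLU, but their construction does not apply to the functions of Daniely and Vardi, and they assume hardness of Learning with Rounding instead. From these two papers we take the idea of damping the labels, in a known way, near the points where the discretization jumps. With independent indices, one Gaussian coordinate can carry a whole index. The network is then the single formula~\eqref{eq:gauss}, and it has no output ReLU.

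\paragraph{Automata.}
Daniely and Vardi gave the first hardness result for automata on the uniform distribution. A small automaton cannot check that $k$ binary indices are distinct, and their proof passes through five nested encodings and four lemmas. Our automaton has nothing to check. It reads the indices one at a time and remembers one bit for each.

\paragraph{A summary of our contribution.}
\begin{itemize}
\item We derive Theorems 3.1--3.8 of \citet{DV21} from one distinguisher and four ways of writing an index. The only tail bounds used are those of Markov and Chebyshev.
\item The same proofs give a linear output on Gaussian inputs, inverse-polynomial advantage for depth-$3$ circuits, $\omega(1)$ halfspaces or neurons on a product distribution, and better exponents for a constant number of halfspaces or neurons.
\end{itemize}

Section~\ref{sec:prelim} recalls the setting and Section~\ref{sec:results} states the theorems. Section~\ref{sec:technique} explains the method, and Appendix~\ref{app:proofs} contains the complete proofs.

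\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[N]=\{1,\ldots,N\}$ and $[t]_+=\max\{0,t\}$, and $\one(\cdot)$ is the indicator of a condition. The seed length is $n$, and the dimension of the learning problem is $d$. Sizes of formulas, networks and automata are upper bounds. For $\epsilon\in(0,1]$, let $\cb_\epsilon$ be the distribution on $\{0,1\}^d$ with independent coordinates, each equal to $1$ with probability $d^{-1/\lceil 3/\epsilon\rceil}$.

\subsection{Local pseudorandom generators}

Let $P:\{0,1\}^k\to\{0,1\}$. A \emph{hyperedge} is a tuple $S=(i_1,\ldots,i_k)$ of distinct elements of $[n]$. Draw $n^s$ hyperedges uniformly and independently, and label them in one of two ways. In the \emph{pseudorandom} case, one uniform seed $\bx\in\{0,1\}^n$ is drawn and $S$ gets the label $P(x_{i_1},\ldots,x_{i_k})$. In the \emph{random} case, the labels are independent fair bits. We call $\cf_{P,n,n^s}$ a \emph{$\frac13$-PRG} if, for every probabilistic polynomial-time algorithm that is given the labeled hyperedges, the acceptance probabilities in the two cases differ by at most $\frac13$ for all large $n$.

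The predicate $\xormaj_{p,l}$ is the sum modulo $2$ of $p$ bits and of the strict majority of $l\ge1$ further bits. The following are the two assumptions of \citet{DV21}. The second rests on a candidate of \citet{AL16}, whose conjecture gives $\alpha=5$.

\begin{assumption}\label{ass:prg}
Each constant $s>1$ admits a predicate $P$ of constant arity for which $\cf_{P,n,n^s}$ is a $\frac13$-PRG.
\end{assumption}

\begin{assumption}\label{ass:xm}
For some $\alpha>0$, the predicate in Assumption~\ref{ass:prg} can always be taken to be $\xormaj_{\lceil\alpha s\rceil,l}$, with $l$ depending on $s$.
\end{assumption}

\subsection{PAC learning}

A learner receives independent examples $(\bz,f(\bz))$, with $\bz\sim\cd$ and $f$ in a class $\ch$. It returns a hypothesis $h$, which may lie outside $\ch$ but must be evaluable in polynomial time. The \emph{error} of $h$ is $\Pr[h(\bz)\ne f(\bz)]$ for Boolean classes and $\E(h(\bz)-f(\bz))^2$ for networks. An efficient algorithm \emph{learns $\ch$ on $\cd$} if, for every $f\in\ch$, it attains error at most $\eta$ with probability at least $1-\delta$, in time polynomial in $d$, $1/\eta$ and $1/\delta$. It \emph{$\gamma$-weakly learns} if it attains error at most $\frac12-\gamma$, in time polynomial in $d$ and $1/\delta$. If no distribution is named, the algorithm must succeed on all of them. A task is \emph{hard} if no efficient algorithm performs it.

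The time complexity $T(d)$ of a learner is its worst-case running time in dimensions up to $d$. Receiving an example takes $d$ steps.

\subsection{Neural networks}

A ReLU neuron applies $[\,\cdot\,]_+$ to an affine function of the previous layer. A network of depth $r$ has $r-1$ hidden layers of such neurons and one output neuron, which is a ReLU unless it is called \emph{linear}. Our labels are nonnegative, so each result for a linear output also holds for a ReLU output. As in \citet{DV21}, algorithms with Gaussian inputs work with real numbers, and can compute Gaussian quantiles and sample a Gaussian conditioned on an interval.

\subsection{Automata}

A DFA is a deterministic finite automaton over $\{0,1\}$, identified with the indicator of the words of length $d$ that it accepts. We measure it by its number of states.

\section{Results}\label{sec:results}

Fix any function $q(d)\to\infty$ and any constants $c>0$ and $\epsilon\in(0,1]$. (A larger $\epsilon$ would only enlarge the classes.) Each theorem below implies the theorem with the same number in \citet{DV21}.

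\subsection{DNFs and Boolean circuits}

\begin{theorem}\label{thm:dnf}
Assumption~\ref{ass:prg} implies that it is hard to learn (1) DNFs with $q(d)$ terms, and (2) DNFs with $d^\epsilon$ terms on $\cb_\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:circuit}
Assumption~\ref{ass:prg} implies that depth-$3$ Boolean circuits of size $d^\epsilon$ are hard to $d^{-c}$-weakly learn on the uniform distribution.
\end{theorem}

\subsection{Intersections of halfspaces}

\begin{theorem}\label{thm:half}
(1) Assumption~\ref{ass:prg} implies that intersections of $q(d)$ halfspaces are hard to learn on $\cb_\epsilon$.
(2) Assumption~\ref{ass:xm} implies that, for each constant $q$, learning intersections of $q$ halfspaces over $\{0,1\}^d$ with $\eta=\frac1{10}$ and $\delta=\frac14$ takes time $\Omega(d^{\beta q})$, where $\beta=1/(\alpha+1)$.
\end{theorem}

\subsection{Neural networks}

\begin{theorem}\label{thm:nn}
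Assumption~\ref{ass:prg} implies that it is hard to learn:
\begin{enumerate}
\item depth-$2$ networks over $\{0,1\}^d$ with $q(d)$ hidden neurons and a linear output;
\item depth-$2$ networks with $q(d)$ hidden neurons, on $\cb_\epsilon$;
\item depth-$3$ networks with $d^\epsilon$ hidden neurons and a linear output, on the uniform distribution over $\{0,1\}^d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nnconst}
Assumption~\ref{ass:xm} implies that, for each constant $q$, learning depth-$2$ networks over $\{0,1\}^d$ with $q$ hidden neurons and a linear output, with $\eta=\frac1{10}$ and $\delta=\frac14$, takes time $\Omega(d^{\beta q})$, where $\beta=1/(2\alpha+3)$.
\end{theorem}

\begin{theorem}\label{thm:gauss}
Assumption~\ref{ass:prg} implies that depth-$3$ networks with $d^\epsilon$ hidden neurons and a linear output are hard to learn on the standard Gaussian distribution.
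\end{theorem}

In Theorems~\ref{thm:nn} and~\ref{thm:gauss}, every weight vector and bias has norm at most $d^\epsilon$. In Theorem~\ref{thm:nnconst} the norms are $O(\sqrt d)$.

\subsection{Automata}

\begin{theorem}\label{thm:dfa}
Assumption~\ref{ass:prg} implies that DFAs with $d^\epsilon$ states are hard to $d^{-c}$-weakly learn on the uniform distribution.
\end{theorem}

\subsection{Other classes}

\begin{theorem}\label{thm:poly}
Assumption~\ref{ass:prg} implies that $GF(2)$ polynomials with $q(d)$ monomials, and polynomial threshold functions with $q(d)$ monomials, are hard to learn over $\{0,1\}^d$.
\end{theorem}

Daniely and Vardi also note that known reductions turn Theorem~\ref{thm:dnf} into hardness of agnostically learning conjunctions, halfspaces and parities. We do not repeat those reductions.

\section{Our technique}\label{sec:technique}

\subsection{Hardness under Assumption~\ref{ass:prg}}

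Let $N$ be a power of two, and read the first $kN$ bits of the seed as $k$ \emph{tables} $g_1,\ldots,g_k:[N]\to\{0,1\}$. A hyperedge that we keep is a uniform tuple $\ba\in[N]^k$. Writing $g(\ba)=(g_1(a_1),\ldots,g_k(a_k))$, its pseudorandom label is
\begin{equation}\label{eq:sum}
P(g(\ba))=\sum_{\bb\in P^{-1}(1)}\one\big(g(\ba)=\bb\big).
\end{equation}
This sum has at most $2^k$ terms. Each is a conjunction of conditions on single indices, and at most one is nonzero.

It remains to present $\ba$ in the form that the learner expects. An \emph{encoding} of $P$ into $\ch$ consists of a randomized map $\ba\mapsto\bz$ and a \emph{weight} $w(\bz)\in[0,1]$. Both must be computable in time polynomial in $N$ without the tables. We require that for all tables $g$ there is an $f\in\ch$ such that
\begin{equation}\label{eq:enc}
f(\bz)=w(\bz)\,P(g(\ba))\qquad\text{whenever }\ba\mapsto\bz .
\end{equation}
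The \emph{distribution} of the encoding is the law of $\bz$ for uniform $\ba$, and we put $\rho=\Pr[w(\bz)=1]$.

By~\eqref{eq:enc}, a pseudorandom pair $(\ba,y)$ gives the correctly labeled example $(\bz,w(\bz)y)$. A learner can then predict fresh labels, which is impossible if the labels are random. This is the usual train-and-test argument, also used by Daniely and Vardi, and we carry it out once. The theorems then come from four ways of writing an index $a_j$:
\begin{center}
\begin{tabular}{lll}
$a_j$ is written as & distribution & weight\\ \hline
a unit vector & (distribution-free) & $1$\\
the position of a lone $1$ in a sparse block & $\cb_\epsilon$ & $\one(\text{every block has a lone }1)$\\
$\log_2N$ bits & uniform & $1$\\
a real number in the $a_j$-th of $N$ intervals & Gaussian & vanishes at the endpoints
\end{tabular}
\end{center}

\subsection{Lower bounds under Assumption~\ref{ass:xm}}

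When indices are unit vectors, every lookup $g_j(a_j)$ is linear in $\bz$. The predicate $\xormaj_{p,l}$ is then a function of one linear form, and it has only $p+1$ jumps, however large $l$ is. A jump costs two neurons, and an interval between jumps can be excluded by one quadratic inequality.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $N$ is a power of two that is large compared with all constants, including $k$.

\subsection{The distinguisher}

\begin{lemma}\label{lem:main}
Let $\cf_{P,n,n^s}$ be a $\frac13$-PRG, fix an encoding of $P$ into $\ch$, and let $m=\lceil N^r\rceil$ for a rational $0<r<s$. No polynomial-time algorithm achieves the following for infinitely many $N$: for every $f\in\ch$, given $m$ examples from the distribution of the encoding, it returns with probability at least $\frac34$ a Boolean hypothesis $h$ with
\begin{equation}\label{eq:good}
\Pr\big[w(\bz)=1,\ h(\bz)\ne f(\bz)\big]\le\frac\rho2-\frac1{\sqrt m}.
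\end{equation}
\end{lemma}

\begin{proof}
We turn such an algorithm into a distinguisher. Given $n$, take $N$ with $kN\le n<2kN$. Call a hyperedge \emph{aligned} if it equals $(a_1,N+a_2,\ldots,(k-1)N+a_k)$ for some $\ba\in[N]^k$. A random hyperedge is aligned with probability at least $(N/n)^k\ge(2k)^{-k}$. Conditioned on this, $\ba$ is uniform, and the pseudorandom label is $P(g(\ba))$ for the tables $g_j(i)=x_{(j-1)N+i}$.

The distinguisher collects $11m$ aligned hyperedges. We may assume that the supply is unlimited. Indeed, the expected number of hyperedges read is $O(m)=o(n^s)$, so by Markov's inequality stopping after $n^s$ of them changes the acceptance probabilities by $o(1)$.

It encodes each labeled tuple $(\ba,y)$ as $(\bz,w(\bz)y)$ and runs the algorithm on the first $m$ to obtain $h$. (A computation that exceeds its time bound is stopped and returns $0$.) It gives each of the other $10m$ the score
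\[
\xi=\one(w(\bz)=1)\cdot(-1)^{h(\bz)+y},
\]
and accepts if the average score exceeds $1/\sqrt m$. Given the seed and $h$, the scores are i.i.d.\ in $[-1,1]$. By Chebyshev's inequality, with probability at least $\frac9{10}$ their average differs from $\E\xi$ by less than $1/\sqrt m$.

In the random case $\E\xi=0$, so the acceptance probability is at most $\frac1{10}$. In the pseudorandom case the examples are labeled by the function $f$ of~\eqref{eq:enc}, and~\eqref{eq:good} gives
\[
\E\xi=\rho-2\Pr\big[w(\bz)=1,\ h(\bz)\ne f(\bz)\big]\ge 2/\sqrt m .
\]
So the acceptance probability is at least $\frac34\cdot\frac9{10}$. The advantage is at least $\frac{23}{40}-o(1)>\frac13$, a contradiction.
\end{proof}

A real-valued hypothesis is made Boolean by thresholding it at $\frac12$. The function $f$ of~\eqref{eq:enc}, which is the only target used in the proof, is Boolean where $w=1$. Each mistake there costs at least $\frac14$ in square loss. Thus, for either loss, error $\eta$ makes the left side of~\eqref{eq:good} at most $4\eta$.

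Until Appendix~\ref{app:const} we set $d=N^{\lceil3/\epsilon\rceil}$. Then $d^\epsilon\ge N^3$, the parameter of $\cb_\epsilon$ is $1/N$, and $q(d)$ exceeds any constant. Neither $d$ nor $\cb_\epsilon$ depends on $k$, so the predicate can be chosen after the learner.

\begin{lemma}\label{lem:hard}
Suppose that Assumption~\ref{ass:prg} holds and that every predicate has an encoding into $\ch$ with $\rho\ge1/N$. Then no efficient algorithm learns $\ch$ on all the distributions of these encodings. If $\ch$ is Boolean and $w\equiv1$, the same holds for $d^{-c}$-weak learning.
\end{lemma}

\begin{proof}
Run the learner with $\delta=\frac14$ and $\eta=\frac1{16N}$. Choose an integer $r\ge3$ such that it uses at most $m=N^r$ examples, and then take $P$ from the assumption with $s=r+1$. Since $4\eta\le\frac\rho2-\frac1{4N}$, inequality~\eqref{eq:good} holds, contrary to Lemma~\ref{lem:main}. For a weak learner we have $\rho=1$, and it suffices to choose $r$ so that also $1/\sqrt m\le d^{-c}$.
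\end{proof}

It remains to write down the encodings.

\subsection{Proof of Theorems~\ref{thm:dnf}(1), \ref{thm:nn}(1) and~\ref{thm:poly}}\label{app:unit}

View the first $kN$ coordinates as $k$ blocks of length $N$. Set $z_{j,i}=\one(a_j=i)$, pad with zeros, and let $w\equiv1$. For $\bb\in\{0,1\}^k$ put
\[
J_\bb=\{(j,i):g_j(i)\ne b_j\},\qquad \Delta_\bb(\bz)=\sum_{(j,i)\in J_\bb}z_{j,i}.
\]
Then $\Delta_\bb(\bz)$ counts the positions in which $g(\ba)$ and $\bb$ differ, so
\begin{equation}\label{eq:term}
\one\big(g(\ba)=\bb\big)=\bigwedge_{(j,i)\in J_\bb}\neg z_{j,i}=\big[1-\Delta_\bb(\bz)\big]_+ .
\end{equation}
Substitute this in~\eqref{eq:sum}. As at most one summand is nonzero, the sum may be read as an OR, as a real sum, or modulo $2$. The first reading is a DNF with $2^k$ terms, and the second is a network with $2^k$ hidden neurons and a linear output. Complementing the bits of the encoding turns each conjunction into a monomial, which gives both kinds of polynomials. Lemma~\ref{lem:hard} applies. \qed

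\subsection{Proof of Theorems~\ref{thm:dnf}(2), \ref{thm:half}(1) and~\ref{thm:nn}(2)}

Draw $\bz\sim\cb_\epsilon$, and let $\sigma_j$ be the number of ones in block $j\in[k]$. Whenever $\sigma_j=1$, move the lone $1$ to position $a_j$. This replaces a uniform position by an independent uniform position, so the distribution is still $\cb_\epsilon$. Let $w=\one(\sigma_1=\cdots=\sigma_k=1)$, so that $\rho=(1-1/N)^{(N-1)k}\ge e^{-k}$. Define
\[
f(\bz)=1\iff \sigma_j=1\text{ for all }j\in[k]\quad\text{and}\quad\Delta_\bb(\bz)\ge1\text{ for all }\bb\in P^{-1}(0).
\]
If $w=0$ then $f=0$. If $w=1$ then the blocks are those of Appendix~\ref{app:unit}, and $f=P(g(\ba))$ by~\eqref{eq:term}. This proves~\eqref{eq:enc}.

By definition, $f$ is an intersection of $2k+2^k$ halfspaces. Its negation is the DNF
\[
\bigvee_{j}\bigwedge_{i}\neg z_{j,i}\ \ \vee\ \ \bigvee_{j}\bigvee_{i<i'}(z_{j,i}\wedge z_{j,i'})\ \ \vee\bigvee_{\bb\in P^{-1}(0)}\ \bigwedge_{(j,i)\in J_\bb}\neg z_{j,i}
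\]
with at most $N^3$ terms, and a learner for DNFs learns their negations by flipping labels. Finally,
\[
f=\Big[1-\sum_j\big([\sigma_j-1]_++[1-\sigma_j]_+\big)-\sum_{\bb\in P^{-1}(0)}[1-\Delta_\bb]_+\Big]_+
\]
is a network with $2k+2^k$ hidden neurons. Lemma~\ref{lem:hard} applies. \qed

\subsection{Proof of Theorems~\ref{thm:circuit}, \ref{thm:nn}(3) and~\ref{thm:dfa}}

Write $a_1-1,\ldots,a_k-1$ in binary, with $\log_2N$ bits each, and append fair bits. The result is exactly uniform on $\{0,1\}^d$. Let $w\equiv1$.

Now $\one(a_j=i)$ is a conjunction of literals. Its negation is a clause, and substituting that clause for $\neg z_{j,i}$ in the DNF of Appendix~\ref{app:unit} gives a depth-$3$ circuit with $1+2^k+kN$ gates. A conjunction is also one neuron, namely $[1-\#\{\text{false literals}\}]_+$. The same substitution therefore gives a depth-$3$ network with $kN+2^k$ hidden neurons and a linear output.

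The automaton stores the values $g_1(a_1),\ldots,g_{j-1}(a_{j-1})$ and the bits of the $j$-th index read so far. When that index is complete, it replaces those bits by $g_j(a_j)$. After $k$ indices it stays in place, and it accepts if and only if the stored values satisfy $P$. It has $\sum_{j=1}^{k}2^{j-1}(N-1)+2^k\le2^kN$ states.

All three sizes are below $N^3$, so Lemma~\ref{lem:hard} applies. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Cut the real line into intervals $I_1,\ldots,I_N$ of equal Gaussian measure, and let $Q$ be the set of $N-1$ cut points. For $j\le k$, draw $z_j$ from the standard Gaussian conditioned on $I_{a_j}$. Append independent standard Gaussians. Since the $a_j$ are independent and uniform, $\bz$ is a standard Gaussian vector.

Let $\tau(t)=\min\{1,N^2\dist(t,Q)\}$. For $b\in\{0,1\}$, let $\tau_{j,b}$ equal $\tau$ on the intervals $I_i$ with $g_j(i)=b$, and $0$ on the others. Set
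\begin{equation}\label{eq:gauss}
f(\bz)=\sum_{\bb\in P^{-1}(1)}\Big[\sum_{j=1}^k\tau_{j,b_j}(z_j)-(k-1)\Big]_+,
\qquad
w(\bz)=\Big[\sum_{j=1}^k\tau(z_j)-(k-1)\Big]_+ .
\end{equation}
If $\bb\ne g(\ba)$, then some $\tau_{j,b_j}(z_j)$ is $0$ and the others are at most $1$, so the bracket of $\bb$ vanishes. If $\bb=g(\ba)$, the bracket equals $w(\bz)$. This proves~\eqref{eq:enc}. The set where $\tau<1$ has length at most $2/N$, and the Gaussian density is below $\frac12$. Hence $\rho\ge1-k/N$.

It remains to see that $f$ is a small network. Because $\tau$ vanishes on $Q$, each $\tau_{j,b}$ is continuous and piecewise linear, and it is constant near $-\infty$. Its breakpoints are among those of $\tau$, of which there are at most $3N$. It is therefore a constant plus a combination of the functions $[t-\theta]_+$, where $\theta$ ranges over these breakpoints and the coefficient is the change of slope at $\theta$. Thus $f$ has hidden layers of sizes $3kN$ and $2^k$, and a linear output. The coefficients are at most $2N^2$ in absolute value, and $|\theta|\le\sqrt N+1$ by Chebyshev's inequality, so all norms are at most $N^3$. Lemma~\ref{lem:hard} applies. \qed

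\subsection{Proof of Theorems~\ref{thm:half}(2) and~\ref{thm:nnconst}}\label{app:const}

If $\beta q\le1$, the bound is at most the cost of one example, so assume that $\beta q>1$.

Let $P=\xormaj_{p,l}$ and $k=p+l$, and use the unit vectors of Appendix~\ref{app:unit} without padding. Let $u$ and $v$ count the ones among the first $p$ and the last $l$ bits of $g(\ba)$. The integer $t=(l+1)u+v$ determines $(u,v)$, and it is linear in $\bz$ because $g_j(a_j)=\sum_ig_j(i)z_{j,i}$. As a function of $t$, the predicate starts at $0$ and jumps once for each $u\in\{0,\ldots,p\}$, when $v$ passes $l/2$. It does not jump from $(u,l)$ to $(u+1,0)$, where the parity and the majority both change. This gives two encodings with $w\equiv1$.
\begin{itemize}
\item \emph{Halfspaces.} Take $p=2q-2$. The values of $t$ at which $P=0$ form $q$ intervals. An interval $[\theta,\theta']$ is excluded by $(t-\theta)(t-\theta')>0$, which is a halfspace in the $d=(kN)^2$ products $z_{j,i}z_{j',i'}$. We give these products to the learner.
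\item \emph{Networks.} Take $p=\lfloor q/2\rfloor-1$ and $d=kN$. A jump between the integers $\theta$ and $\theta+1$ contributes $\pm([t-\theta]_+-[t-\theta-1]_+)$, so $2(p+1)\le q$ hidden neurons suffice.
\end{itemize}
Put $s=p/\alpha$. For halfspaces, $q>\alpha+1$ gives $s>2\beta q$. For networks, $q>2\alpha+3$ gives $s\ge(q-3)/(2\alpha)>\beta q$. In both cases $s>1$, so Assumption~\ref{ass:xm} supplies $l$, and $d^{\beta q}=o(N^r)$ for some rational $r<s$.

Suppose that the time complexity $T$ of a learner is not $\Omega(d^{\beta q})$. Since $T$ is nondecreasing and doubling $N$ multiplies $d$ by at most $4$, the learner halts within $m=\lceil N^r\rceil$ steps for infinitely many $N$. Stop it after $m$ steps for every $N$. As $4\eta=\frac25\le\frac12-1/\sqrt m$, it achieves~\eqref{eq:good} for infinitely many $N$, contrary to Lemma~\ref{lem:main}. \qed

\end{document}
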